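# Linear-Time Energy-Optimal Transmission Schedule for FIFO Packets over Time-Invariant Channels under Circuit Power and Wake-Up Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies offline minimum-energy transmission of first-in-first-out (FIFO) packets with deadlines, when the transmitter draws circuit power while awake and spends a fixed energy on each wake-up. For a time-invariant channel and a convex power function, we give a deterministic algorithm that finds an optimal schedule for $n$ packets in $\mathcal O(n)$ time. The energy-efficiency maximizing rate is assumed given, and real arithmetic and evaluations of the power function have unit cost. This extends the linear-time theorem of Nan, Chen, Wang and Ni from free wake-ups to an arbitrary wake-up energy. For that problem, the best earlier bound known to us is $\mathcal O(n^3)$, due to Bampis, Dürr, Kacem and Milis. We also show that over a time-varying channel, wake-up energy makes the problem NP-hard even for a single packet.

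## I. Introduction

A battery-powered transmitter saves energy by sending slowly, but deadlines limit how slow it can be. For a common deadline this tradeoff was solved by lazy scheduling [1]. For individual deadlines in FIFO order, the optimal departure curve is a taut string between the arrival and deadline curves [2], [3]. Circuit power makes very low rates wasteful, and was included in [4], [5]. In particular, Theorem 1 of Nan, Chen, Wang and Ni [5] states that for a time-invariant channel with $A$ arrival instants and $D$ deadlines, an optimal schedule can be computed in $\mathcal O(A+D)$ time. Their schedule replaces each rate below the energy-efficiency (EE) maximizing rate $r_{ee}$ by on-off transmission at $r_{ee}$.

That replacement relies on switching being free. If each wake-up costs an energy $C$, it can be better to stay awake at a rate below $r_{ee}$, and the problem is no longer convex. This model is known as speed scaling with a sleep state [6]. With arbitrary deadlines and general convex power functions it is NP-hard [7] and has a fully polynomial approximation scheme [8]. For FIFO ("agreeable") deadlines and monomial power functions, Bampis, Dürr, Kacem and Milis [9] gave an exact $\mathcal O(n^3)$ dynamic program. We know of no faster exact algorithm.

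In this paper, we solve the FIFO problem over a time-invariant channel in deterministic $\mathcal O(n)$ time, for every $C\ge0$, under the power and computation models of Section II. The case $C=0$ is the problem of [5, Theorem 1]. We first show that the sleep periods can be chosen by partitioning the packets under a block cost with the Monge property. A single block cost is itself the value of a taut-string problem, so the known linear-time methods for Monge recurrences do not apply directly. The main step is to predict where each required string changes shape, with a total prediction error that is only linear. We further prove that the time-varying result of [5] has no such extension unless P = NP.

Several ingredients come from earlier work. Dynamic programming over awake periods is used in [9]. Our string construction is the funnel method [10], in the clipping form of [11], [12]. We use the matrix search of [13], and the reduction of a recurrence to matrix searches due to Wilber [14] and Galil and Park [15]. Closest in technique is the work of Hershberger and Suri [16], who search a matrix of Euclidean shortest-path distances in a simple polygon in linear time. We take from them the idea of amortizing the cost of entries over each level of the search, and realize it here through our prediction rule.

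Section II gives the models. Section III develops the algorithm, and Section IV treats time-varying channels. Section V works through an example, and Section VI concludes. Proofs are in the Appendix.

## II. System Models

### A. Data Arrivals and Deadlines

Packet $j=1,\dots,n$ has size $b_j>0$, arrival time $a_j$ and deadline $d_j>a_j$, where
$$a_1\le\dots\le a_n,\qquad d_1\le\dots\le d_n .$$
These data are known in advance and listed in this order. Packet $j$ must be sent within $[a_j,d_j]$, possibly with interruptions. Packets are served in index order. This is the earliest-deadline-first order, so it is no restriction. Write $y_j=b_1+\dots+b_j$ and $y_0=0$.

A feasible instance of [5] takes this form when its data stream is cut at the partial sums of the arrival amounts and of the deadline amounts. One merge of the two lists yields $n\le A+D$ packets.

### B. Circuit Power and Wake-Up Energy

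When awake and sending at rate $r\ge0$, the transmitter draws power $P(r)+\rho$. Here $\rho>0$, and $P$ is finite, convex and nondecreasing with $P(0)=0$. When asleep, it sends nothing and draws no power. It begins and ends asleep. Transitions are instantaneous, and each wake-up costs $C\ge0$. A schedule has finitely many awake periods and a piecewise continuous rate.

As in [5], let $r_{ee}>0$ minimize $(P(r)+\rho)/r$, and call the minimum $\xi$. We assume that $r_{ee}$ exists and is given. It exists for $P(r)=(e^r-1)/|h|^2$ and for monomials of degree greater than one, and it does not depend on the packets.

Running times refer to a random-access machine with unit-cost real arithmetic, comparisons, evaluations of $P$, and operations on $\mathcal O(\log n)$-bit integers.

## III. Time-Invariant Channel

### A. Reformulation and Optimality Conditions

Any schedule can be simplified without increasing its energy or its number of wake-ups. If the transmitter sleeps between the start and the completion of a packet, move the awake parts of that span to its front. Next, send each packet at its average rate, which cannot cost more by Jensen's inequality. Finally, extend any sleep between two packets to the whole gap, and sleep before the first packet and after the last.

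A schedule is then described by the start time $t_{2j-1}$ and completion time $t_{2j}$ of each packet, with
$$a_j\le t_{2j-1}<t_{2j}\le d_j,\qquad t_{2j}\le t_{2j+1},\tag{1}$$
and by a partition of the packets into *blocks* $[p,q]=\{p,\dots,q\}$, one for each awake period.

We measure time relative to transmission at rate $r_{ee}$. Put $\eta_{2j-1}=y_{j-1}$, $\eta_{2j}=y_j$, and
$$u_k=t_k-\frac{\eta_k}{r_{ee}},\qquad w_{2j-1}=a_j-\frac{y_{j-1}}{r_{ee}},\qquad w_{2j}=d_j-\frac{y_j}{r_{ee}} .$$
The arrival constraints become $u_k\ge w_k$ for odd $k$, which we call *lower gates*. The deadline constraints become $u_k\le w_k$ for even $k$, the *upper gates*. A vector $u=(u_{2p-1},\dots,u_{2q})$ is *admissible* for $[p,q]$ if it obeys these gates. It need not satisfy the ordering of times in (1).

*Link* $k$ joins gates $k$ and $k+1$. It has length $\lambda_k=\eta_{k+1}-\eta_k$ and increment $\Delta_k=u_{k+1}-u_k$. Odd links are packets. Even links are gaps and have length zero.

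For $s>-1/r_{ee}$, define the excess energy per unit of data
$$\psi(s)=\tau\,\big(P(1/\tau)+\rho\big)-\xi,\qquad \tau=s+1/r_{ee}.$$
This function is convex and nonnegative, with $\psi(0)=0$ and $\psi(s)/s\to\rho$ as $s\to\infty$. Its one-sided derivatives therefore define nonnegative measures $\mu^+$ on $[0,\infty)$ and $\mu^-$ on $(-1/r_{ee},0]$ such that
$$\psi(x)=\int(x-s)_+\,d\mu^+(s)+\int(s-x)_+\,d\mu^-(s),\qquad \mu^+([0,\infty))=\rho,\tag{2}$$
where $x_+=\max\{x,0\}$. Summing over the links of a block, define its *rise* and *fall* at slope $s$ by
$$R_s(u)=\sum_k(\Delta_k-s\lambda_k)_+,\qquad F_s(u)=\sum_k(s\lambda_k-\Delta_k)_+ .$$
Packet $j$ costs $b_j(\xi+\psi(\Delta_{2j-1}/b_j))$, and an awake gap costs $\rho\Delta_{2j}$. By (2), the energy of a schedule is
$$\xi y_n+\sum_{\text{blocks}}\Big[C+\int R_s\,d\mu^+(s)+\int F_s\,d\mu^-(s)\Big].\tag{3}$$

Within a block, a taut string with free ends minimizes all these integrands at once.

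**Lemma 1.** *For each block $[p,q]$, one can compute in $\mathcal O(q-p+1)$ time a vector that satisfies (1) within the block and, among all admissible vectors, minimizes $R_s$ for every $s\ge0$ and $F_s$ for every $s\le0$.*

*Proof:* See Appendix A. ∎

We call this vector the *string* of the block. The strings of neighboring blocks may overlap in time, so we cannot simply minimize the sum of their energies. Instead, we charge each block for its rise only. Let
$$E_{p,q}(s)=\min\{R_s(u):u\text{ admissible for }[p,q]\},\qquad c(p,q)=\int E_{p,q}\,d\mu^+ .$$
Set $V(0)=0$, and for $1\le p\le q\le n$ let
$$M(p,q)=V(p-1)+c(p,q),\qquad V(q)=C+\min_{p\le q}M(p,q).\tag{4}$$
Let $\pi(q)$ be the *smallest* minimizing $p$.

**Lemma 2.** *Take $[\pi(n),n]$ as the last block, and continue backward from $\pi(n)-1$ in the same way. The strings of these blocks occupy disjoint time intervals in the correct order, and together they form an optimal schedule.*

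*Proof:* See Appendix B. ∎

Thus the falls, which account for rates above $r_{ee}$, play no part in deciding where to sleep.

### B. Structure of the Block Costs

Associate with packet $j$ the two lines
$$\alpha_j(s)=w_{2j-1}-sy_{j-1},\qquad \delta_j(s)=w_{2j}-sy_j,\qquad s\ge0 .$$
Define piecewise linear functions of $s$ by
$$\begin{aligned}X_{p,p}&=\delta_p,& X_{p,q}&=\min\{\delta_q,\max\{\alpha_q,X_{p,q-1}\}\},\\ Y_{q,q}&=\alpha_q,& Y_{p,q}&=\max\{\alpha_p,\min\{\delta_p,Y_{p+1,q}\}\}.\end{aligned}\tag{5}$$

**Lemma 3.** *The function $X_{p,q}$ is nondecreasing in $p$, and $Y_{p,q}$ is nondecreasing in $q$. Moreover:*

*(i) $c(p,p)=0$, and for $p\le m<q$,*
$$c(p,q)=c(p,m)+c(m+1,q)+\int(Y_{m+1,q}-X_{p,m})_+\,d\mu^+ .\tag{6}$$

*(ii) For $p<p'$, the difference $c(p,q)-c(p',q)$ is nondecreasing in $q\ge p'$.*

*(iii) Given $p\le q$, all values $c(p,j)$ and $c(j,q)$ with $p\le j\le q$, and the functions $X_{p,q}$ and $Y_{p,q}$, can be computed in $\mathcal O(q-p+1)$ time.*

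*Proof:* See Appendix C. ∎

Part (ii) is the Monge property. It passes to the matrix $M$, with rows $p$ and columns $q$. If a later row strictly beats an earlier one in some column, it does so in all later columns. In particular, $\pi$ is nondecreasing.

### C. Optimal Transmission Schedule

Matrix searching needs only linearly many entries. By (6), however, each entry involves the crossing of two functions that may have many pieces. The next lemma shows that the total cost is still linear.

**Lemma 4.** *Let $l\le m<m'$, and suppose that $V(l-1),\dots,V(m-1)$ are known. In $\mathcal O(m'-l)$ total time one can find, for every column $q\in[m+1,m']$, the minimum of $M(p,q)$ over $p\in[l,m]$ and the smallest row attaining it.*

*Proof:* See Appendix D. ∎

The proof rests on one observation. As a function of $(p,q)$, the number of pieces preceding the crossing is a sum of linearly many indicator functions of rectangles. It can therefore be predicted from entries already computed, and each rectangle causes only a bounded total error.

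Algorithm 1 applies Lemma 4 in rounds, following [15]. Each column $q$ stores a pair $(T(q),\hat\pi(q))$, initially $(\infty,\infty)$. To *offer* row $p$ to column $q$ is to replace this pair by $(M(p,q),p)$ if the latter is lexicographically smaller.

**Algorithm 1: String Tautening with Sleep Selection**

```
 1  V(0) = 0;  V(1) = C;  π̂(1) = 1;  l = m = 1
 2  while m < n do
 3      m' = min{n, 2m − l + 1}
 4      offer to each column in [m+1, m'] its best row in [l, m]   (Lemma 4)
 5      compute c(p, m') for all p in [m+1, m']                    (Lemma 3)
 6      for q = m+1, ..., m' do
 7          offer row q to column q;  V(q) = C + T(q)
 8          if π̂(q) = q or M(q, m') < T(m') then
 9              l = q;  leave the for loop
10      m = the last value of q processed
11  recover the blocks from π̂                                      (Lemma 2)
12  output their strings, sleeping between them                    (Lemma 1)
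```

**Theorem 1.** *For FIFO packets over a time-invariant channel, under the models of Section II and for any wake-up energy $C\ge0$, Algorithm 1 computes a minimum-energy schedule in $\mathcal O(n)$ worst-case time. In the notation of [5], the time is $\mathcal O(A+D)$.*

*Proof:* See Appendix E. ∎

The same method handles a limit on the number of wake-ups.

**Corollary 1.** *Under the same assumptions, a minimum-energy schedule among those with at most $K\ge1$ wake-ups can be computed in $\mathcal O(Kn)$ time.*

*Proof:* See Appendix E. ∎

## IV. Time-Varying Channel

Now let the power gain $g=|h|^2$ be constant on each of finitely many epochs, with transmit power $(e^r-1)/g$. For $C=0$, the problem has a convex reformulation [5]. For $C>0$, the transmitter must choose which favorable epochs are worth a wake-up, and this choice is hard.

**Theorem 2.** *For a time-varying channel with rational gains and epoch lengths, it is NP-hard to decide whether a given energy budget suffices. This holds even for one packet and $\rho=C=1$.*

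*Proof:* See Appendix F. ∎

Together with [7], this shows that neither the time-invariant channel nor the FIFO order can be dropped from Theorem 1 without making the problem NP-hard.

## V. Numerical Example

We report no simulations, but the following example can be checked by hand. Let $P(r)=r^2$, $\rho=1$ and $C=3/4$, so that $r_{ee}=1$ and $\xi=2$. Take five unit packets, where packet $j$ has window $[2j-2,2j]$. Then $c(p,q)=(q-p-1)_+/2$, and (4) gives
$$V(1),\dots,V(5)=\tfrac34,\ \tfrac34,\ \tfrac54,\ \tfrac32,\ 2,$$
with blocks $[1,2]$ and $[3,5]$. The packets are sent during $[1,2]$, $[2,3]$, $[5,6]$, $[6,8]$ and $[8,9]$, for a total energy of $12$.

The fourth packet is sent at rate $1/2<r_{ee}$, which [5, Lemma 1] excludes when wake-ups are free. Sending everything at $r_{ee}$ costs at least $12.25$, and so does using a single awake period.

## VI. Conclusion

For FIFO packets over a time-invariant channel, a fixed wake-up energy does not raise the order of complexity of offline energy minimization. An optimal schedule can be found in linear time, compared with the earlier cubic bound. Over a time-varying channel the problem becomes NP-hard. We leave open whether linear time is possible with several sleep modes or with a nonzero wake-up delay.

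## Appendix

### A. Proof of Lemma 1

Renumber the gates of the block as $1,\dots,N$, where $N$ is even. We construct an admissible $u$ and slopes $\sigma_0,\dots,\sigma_N$, with $\sigma_0=\sigma_N=0$, such that:

- (a) For $1\le k<N$, either $\sigma_k$ is finite and $\Delta_k=\sigma_k\lambda_k$, or else $\sigma_k=+\infty$, $\lambda_k=0$ and $\Delta_k>0$.
- (b) If $\sigma_k>\sigma_{k-1}$, then $k$ is a tight upper gate. If $\sigma_k<\sigma_{k-1}$, then $k$ is a tight lower gate.

*Forward pass.* We build polygonal curves in the $(\sigma,u)$-plane that are nondecreasing in both coordinates. Let $\Gamma'_1$ be the vertical line $\sigma=0$.

At a lower gate, obtain $\Gamma_k$ from $\Gamma'_k$ by replacing the part below height $w_k$ with a leftward horizontal ray at that height. At an upper gate, replace the part above $w_k$ with a rightward ray. Then obtain $\Gamma'_{k+1}$ from $\Gamma_k$ by the shear $(\sigma,u)\mapsto(\sigma,u+\sigma\lambda_k)$.

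For even $k$ we have $\lambda_{k-1}>0$, and $\Gamma'_k$ attains every height. For odd $k>1$, the curve $\Gamma'_k=\Gamma_{k-1}$ attains exactly the heights up to $w_{k-1}$. So the rule is well defined except when $k$ is odd and $w_k>w_{k-1}$. In that case let $\Gamma_k$ be the whole horizontal line at height $w_k$.

Each nonvertical piece of $\Gamma_k$ lies on a line $u=w_i+\sigma(\eta_k-\eta_i)$ with $i\le k$. We store the indices $i$ in a double-ended queue, so the shear requires no work. Each gate deletes pieces at one end and adds one piece. The pass takes $\mathcal O(N)$ time.

*Backward pass.* Choose a point $(0,u_N)\in\Gamma_N$. Given $(\sigma_k,u_k)\in\Gamma_k$, set $\sigma_{k-1}=\sigma_k$ unless the point lies on the added ray. If it does, let $\sigma_{k-1}$ be the abscissa of the ray's endpoint. Either way $(\sigma_{k-1},u_k)\in\Gamma'_k$, and undoing the shear gives $(\sigma_{k-1},u_{k-1})\in\Gamma_{k-1}$.

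In the exceptional case, set $\sigma_{k-1}=+\infty$ and $u_{k-1}=w_{k-1}$, and regard this point as lying on the ray of $\Gamma_{k-1}$. The pass ends with $\sigma_0=0$, and (a) and (b) hold by construction.

*Optimality.* Fix $s\ge0$. By (b), each maximal run of links with $\sigma_k>s$ starts at a tight upper gate $i$ and ends at a tight lower gate $i'$. By (a), $\Delta_k-s\lambda_k$ is nonnegative on these runs and nonpositive elsewhere. Hence
$$R_s(u)=\sum_{\text{runs}}\big[w_{i'}-w_i-s(\eta_{i'}-\eta_i)\big].$$
Every admissible vector is at most $w_i$ at gate $i$ and at least $w_{i'}$ at gate $i'$, so its rise is at least this sum. For $s\le0$, the same argument applies to $F_s$ and the runs with $\sigma_k<s$, with the two types of gate exchanged.

*Feasibility.* By (a), gaps have nonnegative duration. A maximal run with $\sigma_k\le-1/r_{ee}$ would lead from an arrival time $a_i$ to a deadline $d_j$, with $j\ge i$, in nonpositive time. This contradicts $d_j\ge d_i>a_i$. So all packets have positive duration, and (1) holds.

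### B. Proof of Lemma 2

Let $f(s)$ be the minimum of $F_s$ over the vectors admissible for $[1,n]$. In any schedule, gaps have $\Delta_k\ge0$ and contribute no fall. The falls of its blocks therefore sum to at least $f(s)$. Also, $V(n)$ is the minimum over partitions of $\sum[C+c(p,q)]$. By (3), every schedule has energy at least
$$\xi y_n+V(n)+\int f\,d\mu^- .\tag{7}$$

Let $[p,m]$ and $[m+1,q]$ be consecutive chosen blocks, and suppose that their strings have $u_{2m+1}\le u_{2m}$. Their concatenation is admissible for $[p,q]$, and the joining link contributes no rise. Thus $c(p,q)\le c(p,m)+c(m+1,q)$, which gives
$$M(p,q)\le V(m)-C+c(m+1,q)\le M(m+1,q).$$
This contradicts $\pi(q)=m+1$. Hence $t_{2m+1}>t_{2m}$, and the strings form a feasible schedule.

Their rises and wake-ups contribute exactly $V(n)$ to (3). By Lemma 1, the fall of each string is at most that of the string of $[1,n]$ restricted to the same block. So the falls sum to at most $f(s)$, and the schedule attains (7).

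### C. Proof of Lemma 3

We have $X_{p,p+1}\le\delta_{p+1}=X_{p+1,p+1}$, and the recursion (5) preserves order. So $X_{p,q}$ is nondecreasing in $p$. The claim for $Y$ follows likewise from $Y_{q,q+1}\ge Y_{q,q}$.

Fix $s$ and write $h_k=u_k-s\eta_k$. Then $R_s=\sum_k(h_{k+1}-h_k)_+$, and the gates read $h_{2j-1}\ge\alpha_j$ and $h_{2j}\le\delta_j$. For all real $X,h,\alpha,\delta$,
$$\begin{aligned}\min_{z\ge\alpha}\big[(z-X)_++(h-z)_+\big]&=(\alpha-X)_++(h-\max\{\alpha,X\})_+,\\ \min_{z\le\delta}\big[(z-X)_++(h-z)_+\big]&=(h-\min\{\delta,X\})_+ .\end{aligned}$$
Clearly $E_{p,p}=0$. Induction on $q$ using these identities gives, for every $h$,
$$\min_u\big[R_s(u)+(h-h_{2q})_+\big]=E_{p,q}+(h-X_{p,q})_+,\tag{8}$$
where $u$ ranges over the vectors admissible for $[p,q]$, together with
$$E_{p,q}=E_{p,q-1}+(\alpha_q-X_{p,q-1})_+ .\tag{9}$$

Reversing the packets and negating both $\eta$ and $u$ exchanges the two types of gate and preserves $R_s$. This symmetry turns (8) into
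$$\min_u\big[R_s(u)+(h_{2p-1}-h)_+\big]=E_{p,q}+(Y_{p,q}-h)_+ .\tag{10}$$

(i) Write the rise of link $2m$ as $\min_h[(h-h_{2m})_++(h_{2m+1}-h)_+]$. Apply (8) to $[p,m]$ and (10) to $[m+1,q]$. Minimizing over $h$ and integrating gives (6).

(ii) The increment in (9) is nonincreasing in $p$. Integration gives the claim.

(iii) Let $Z$ be continuous and piecewise linear on $[0,\infty)$, and eventually constant. If its slope changes by $\kappa_v$ at the kinks $s_v>0$, then $Z(s)=Z(\infty)+\sum_v\kappa_v(s_v-s)_+$. By (2),
$$\int Z\,d\mu^+=\rho Z(\infty)+\sum_v\kappa_v\psi(s_v).\tag{11}$$

Keep the pieces of $X_{p,j-1}$ in a double-ended queue. Their slopes are at least $-y_{j-1}$. So in (5) the maximum with $\alpha_j$ replaces an initial part of the function, and the minimum with $\delta_j$ replaces a final part. At most two pieces are added.

The increment $(\alpha_j-X_{p,j-1})_+$ is nonnegative and nonincreasing, hence eventually constant. Its kinks are those deleted by the maximum and at most one new kink. Formula (11) therefore integrates it in time proportional to one plus the number of deletions. This yields all $c(p,j)$ and the function $X_{p,q}$ in linear time. The rest follows by symmetry.

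### D. Proof of Lemma 4

Let $k=m'-l+1$. By Lemma 3(iii), we compute all $c(p,m)$ and $c(m+1,q)$ in $\mathcal O(k)$ time. Only the integral in (6) remains.

Add $sy_m$ to all the lines $\alpha_j$ and $\delta_j$, which leaves their differences unchanged. Then $X_p:=X_{p,m}$ is nondecreasing in $s$, and $Y_q:=Y_{m+1,q}$ is nonincreasing in $s$.

*Step 1: The shape of $X_p$.* Let $D_p=\min\{\delta_p,\dots,\delta_m\}$. Since $X_{l,p}\le\delta_p$, distributivity of min and max in (5) gives, by induction on $j\ge p$,
$$X_{p,j}=\max\big\{X_{l,j},\min\{\delta_p,\dots,\delta_j\}\big\}.\tag{12}$$
In particular $X_p=\max\{X_l,D_p\}$. We claim that $\{s\ge0:X_p(s)=D_p(s)\}$ is a half-line $[\theta_p,\infty)$.

For a given $s$, let $i$ be the largest index attaining the minimum $D_p(s)$. By (5) and (12), $X_{p,i}(s)=\delta_i(s)$. All later $\delta_j(s)$ are strictly larger. Following (5) from $i$ to $m$, we see that $X_p(s)=D_p(s)$ if and only if
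$$\alpha_j(s)\le\delta_i(s)\quad\text{for all }i<j\le m.\tag{13}$$

Suppose that (13) holds at $s$, and let $s'>s$ have index $i'$. Later lines $\delta_j$ have smaller slopes, so $i'\ge i$. For $i'<j\le m$ we have $\alpha_j(s)\le\delta_i(s)\le\delta_{i'}(s)$, and $\alpha_j-\delta_{i'}$ is nonincreasing. So (13) holds at $s'$. It also holds for all large $s$, where $i=m$. Continuity completes the claim.

Thus $X_p=X_l$ on $[0,\theta_p)$ and $X_p=D_p$ on $[\theta_p,\infty)$. The half-line is the set where $D_p\ge X_l$, so $\theta_p\ge\theta_{p+1}$ and $\theta_m=0$.

*Step 2: Storing all the $X_p$.* Compute $X_l$ and store its kinks in an array. Process $p=m,m-1,\dots,l$, keeping the kinks of $D_p$ in $(\theta_p,\infty)$ on a stack, with the leftmost on top.

The function $\delta_p-D_{p+1}$ is strictly increasing. Taking the minimum with $\delta_p$ therefore pops the kinks up to and including the crossing point, and pushes at most one kink. To find $\theta_p$, move right from $\theta_{p+1}$ until $D_p\ge X_l$, passing kinks of $X_l$ and popping those of $D_p$. Each array element is passed once and each stack element is popped once, so the total time is $\mathcal O(k)$.

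Define the *knots* of $X_p$ to be the points of its graph at the following abscissas, in increasing order:

- the kinks of $X_l$ in $(0,\theta_p)$;
- $\theta_p$, if it is positive;
- the kinks on the stack after step $p$.

They include all the kinks of $X_p$. Treating the knot at $\theta_p$ as a separate object for each $p$, we obtain:

(∗) *There are $\mathcal O(k)$ knots in all, and each is listed for an interval of values of $p$.*

Retain the popped elements, each with a pointer to the element that was below it. They form a forest in which every past stack is a path to a root. A forest can be preprocessed in linear time so that the $i$th ancestor of any node is found in constant time [17].

Store prefix sums of the terms $\kappa_v\psi(s_v)$ in the array, and sums from the root in the forest. For each $p$, store the length of the array prefix, the knot at $\theta_p$, the top of the stack, and the first piece of $X_p$. Given $p$ and $i$, we can now obtain in constant time the $i$th knot of $X_p$, its adjacent pieces, and the sum $S^X_p(i)$ of $\kappa_v\psi(s_v)$ over the first $i$ knots.

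By symmetry, the same construction and property (∗) hold for the $Y_q$, with sums $S^Y_q(i)$.

*Step 3: Computing one entry from a guess.* The function $H=Y_q-X_p$ is continuous and nonincreasing. For large $s$ it equals the constant $\alpha_{m+1}-\delta_m$. Let $\nu(p,q)$ and $\nu'(p,q)$ be the numbers of knots of $X_p$ and of $Y_q$, respectively, at whose abscissas $H>0$.

If $H(0)\le0$, both counts and the integral are zero. If $H(\infty)>0$, all knots are counted, and (11) gives the integral in constant time. Otherwise let $\bar s$ be the first zero of $H$, and let $-\gamma$ be the slope of $H$ just to its left. By (11),
$$\int H_+\,d\mu^+=S^Y_q(\nu')-S^X_p(\nu)+\gamma\,\psi(\bar s).$$
The counts identify the two pieces that cross at $\bar s$. So the entry follows from the counts in constant time.

Suppose that we have integer guesses $\hat\nu,\hat\nu'$ with error $\epsilon=|\hat\nu-\nu|+|\hat\nu'-\nu'|$. Clip them to the valid ranges, which cannot increase the error. Add sentinel knots at $0$ and $\infty$ to both lists.

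For $W=1,2,4,\dots$, consider the knots of $X_p$ with indices in $[\hat\nu-W,\hat\nu+W+1]$, and the corresponding window for $Y_q$. Each window spans an interval of abscissas. If these intervals intersect, call the intersection $[z_0,z_1]$. On it, $H$ can be evaluated in $\mathcal O(\log(2W))$ time by binary search in the two windows.

Stop as soon as $H(z_0)>0\ge H(z_1)$. This happens at the latest when $W\ge\epsilon$. Knots at or before $z_0$ are then counted, and knots at or after $z_1$ are not. A binary search in each window, evaluating $H$ at the knots in between, finds $\nu$ and $\nu'$. The entry and both counts are thus computed in time
$$\mathcal O\big(\log^2(2+\epsilon)\big)=\mathcal O\big(\sqrt{1+\epsilon}\big).\tag{14}$$

*Step 4: Producing the guesses.* A knot $(s_v,x_v)$ contributes to $\nu(p,q)$ exactly when it is listed for $X_p$ and $Y_q(s_v)>x_v$. By (∗), the first condition defines an interval of rows. By monotonicity of $Y_q$ in $q$, the second defines an interval of columns. Hence $\nu$ is a sum of $\mathcal O(k)$ functions $\chi(p)\chi'(q)$, where $\chi$ and $\chi'$ are indicators of intervals. The same holds for $\nu'$.

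Fix an increasing list of columns. A *walk* is a sequence of entries in which each step is of one of two kinds. A *vertical* step keeps the column and does not decrease the row. A *horizontal* step keeps the row and moves to an adjacent column of the list, in either direction. Along a walk we guess $\nu$, and likewise $\nu'$, by these rules:

1. At the first entry, guess $0$.
2. After a vertical step, guess that $\nu$ is unchanged.
3. After a horizontal step, guess that the difference of $\nu$ between the two columns is what it was when the walk last stepped between them. Use difference $0$ if there was no such step.

The guesses use only true values already computed, and they are linear in those values. By the triangle inequality, it suffices to bound the total error for one function $\chi(p)\chi'(q)$.

Rule 1 has error at most $1$. Since rows never decrease, $\chi$ changes at most twice along the walk, so rule 2 has total error at most $2$. The difference in rule 3 is identically zero except at the at most two adjacent column pairs across which $\chi'$ changes. At such a pair, the remembered differences are, up to a fixed sign,
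$$0,\ \chi(p_1),\ \chi(p_2),\ \dots\qquad\text{with }p_1\le p_2\le\cdots.$$
This sequence changes at most twice, so rule 3 has total error at most $4$.

The total error is thus at most $7$ per rectangle, and $\mathcal O(k)$ for the whole walk. By (14) and the Cauchy–Schwarz inequality, all entries of a walk of length $L=\mathcal O(k)$ are computed in time
$$\mathcal O\big(\sqrt{Lk}\big).\tag{15}$$

*Step 5: The matrix search.* The algorithm of [13] finds the smallest minimizing row in each column of a Monge matrix. We recall it in order to check its access pattern. A call with columns $q_1<\dots<q_J$ has three stages.

First, it scans its rows in increasing order and maintains a stack of at most $J$ rows. The row at height $t$ is stored with its entry in column $q_t$. A new row $p$ pops the top row, at height $t$, as long as $M(p,q_t)$ is strictly smaller than the stored entry. Row $p$ is then pushed if there is room. Second, the algorithm recurses on the surviving rows and the columns $q_2,q_4,\dots$. Third, it searches each remaining column over the surviving rows between the minimizers of its neighbors.

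In the first stage, every newly computed entry lies in the current row, and consecutive columns are equal or adjacent. Each new row starts in the column last used. So these entries form a walk. The entries of the third stage lie on a monotone staircase through the surviving rows and all $J$ columns, which is also a walk.

At recursion depth $i$ there are at most $k/2^i$ columns and $2k/2^i$ rows. Both walks, and all other work at that depth, have size $\mathcal O(k/2^i)$. By (15), the total time is
$$\sum_{i\ge0}\mathcal O\big(k\,2^{-i/2}\big)=\mathcal O(k).$$

### E. Proofs of Theorem 1 and Corollary 1

We show that the following invariant holds at the start of every round: the values $V$ and $\hat\pi=\pi$ are correct up to $m$, and for each column $x>m$, either $\pi(x)\ge l$ or row $\pi(x)$ has been offered to $x$. It holds initially.

Within a round, we claim that at the start of iteration $q$, each column $x\in[q,m']$ has $\pi(x)\ge q$ or has been offered $\pi(x)$. Line 4 ensures this for $q=m+1$. Given the claim, line 7 makes column $q$ correct. There are then three cases.

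- If $\pi(q)=q$, monotonicity gives $\pi(x)\ge q$ for all $x>q$. The invariant holds with $l=m=q$.
- If $M(q,m')<T(m')$, then $\pi(m')$ has not been offered to $m'$, so $\pi(m')\ge q$. Monotonicity covers the columns after $m'$, and the claim covers the others. Again the invariant holds with $l=m=q$.
- Otherwise, if $q<m'$, the row $p<q$ stored at column $m'$ has $M(p,m')\le M(q,m')$. Lemma 3(ii) gives $M(p,x)\le M(q,x)$ for $q\le x\le m'$. So $\pi(x)\ne q$ for these columns, and the claim holds for $q+1$.

If the loop ends without executing line 9, the invariant holds with $m=m'$ and $l$ unchanged. Thus the algorithm solves (4), and its output is optimal by Lemma 2.

By Lemmas 3 and 4, a round takes $\mathcal O(m-l+1)$ time. If line 9 is executed, $l$ increases by at least $m-l+1$. Otherwise $m$ increases by that amount, unless the round is the last. Since $l+m\le2n$, all rounds together take $\mathcal O(n)$ time. Lines 11 and 12 take $\mathcal O(n)$ time by Lemma 1. This proves Theorem 1.

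For Corollary 1, let $V_i(q)$ be the least value of $\sum[C+c(p,p')]$ over partitions of $[1,q]$ into at most $i$ blocks $[p,p']$, with $V_i(0)=0$. Lemma 3(iii) gives all $V_1(q)=C+c(1,q)$. For $i\ge2$, lines 1–10 compute $V_i$ in $\mathcal O(n)$ time from the Monge matrix $V_{i-1}(p-1)+c(p,q)$.

The lower bound (7), with $V_K$ in place of $V$, holds for schedules with at most $K$ wake-ups. Backtrack using the smallest minimizers. If $[m+1,q]$ is chosen at stage $i$ and is preceded by $[p,m]$, then $V_{i-1}(p-1)+c(p,m)\le V_{i-1}(m)$. The argument of Appendix B therefore excludes overlap as before, and the bound is attained.

### F. Proof of Theorem 2

We reduce from Subset Sum, which is NP-complete [18]. Let $x_1,\dots,x_N\ge2$ be integers with sum $S$, and let $B$ be a positive integer target. Put $\varepsilon=1/(10^4S)$, $\tau=\varepsilon/(2N)$ and $\kappa(r)=r-2+e^{-r}$.

The ratio $\kappa(r)/r$ is negative at $r=1$ and exceeds $1/2$ at $r=4$, so it equals $1/x_i$ somewhere in between. By bisection we find, in polynomial time, rationals $g_i,L_i$ such that $r_i=\ln g_i\in[1,4]$ and
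$$|L_ir_i-x_i|\le\tau,\qquad |L_i\kappa(r_i)-1|\le\tau .$$

The channel has $N$ *good* epochs with gains $g_i$ and lengths $L_i$. Between consecutive good epochs lies a *separator* of gain $1$ and length $2$. One packet of size $B$ is available over the whole horizon. The energy budget is $B+\varepsilon$.

Let $f(r,g)=(e^r-1)/g+1-r$. The energy of a schedule minus $B$ equals the number of wake-ups plus the integral of $f$ over the awake time. In a separator, $f=e^r-r\ge\max\{1,r\}$. In good epoch $i$, the function $f$ has its minimum $-\kappa(r_i)$ at $r_i$, and its second derivative is $e^{r-r_i}\ge e^{-4}$. Hence
$$f(r,g_i)\ge-\kappa(r_i)+\frac{(r-r_i)^2}{2e^4}.\tag{16}$$

Suppose that $\sum_{i\in I}x_i=B$. Stay awake exactly during the good epochs $i\in I$, at rates $x_i/L_i$. Each rate is within $\tau/L_i$ of $r_i$, and $L_i>0.4$. By Taylor's theorem, each such epoch and its wake-up contribute at most $\tau+\tau^2/L_i\le2\tau$. So the budget is met.

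Conversely, take a schedule within the budget. Let $I$ be the set of good epochs with awake time $l_i>0$. Let $z$ be the amount of data sent in separators, and let $Q=\sum_{i\in I}\int(r-r_i)^2\,dt$, integrated over the awake time of each epoch.

The number of wake-ups plus the number of fully awake separators is at least $|I|$. Each such separator contributes at least $2$ to $\int f$. So the wake-ups and half of the separators' contribution total at least $|I|$, and the other half is at least $z/2$. Using (16) and $1-l_i\kappa(r_i)\ge1-l_i/L_i-\tau$, we obtain
$$\sum_{i\in I}\Big(1-\frac{l_i}{L_i}\Big)+\frac{Q}{2e^4}+\frac z2\le\varepsilon+N\tau\le2\varepsilon .$$
Since $\sum_iL_i\le2S$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\Big|B-\sum_{i\in I}x_i\Big|&\le z+\sqrt{2SQ}+S\sum_{i\in I}\Big(1-\frac{l_i}{L_i}\Big)+N\tau\\ &\le5\varepsilon+\sqrt{8e^4S\varepsilon}+2S\varepsilon<1 .\end{aligned}$$
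The left side is an integer, so $\sum_{i\in I}x_i=B$.
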